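\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Parametric centring under censoring and a consistent beta-Stacy regression for competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric priors for censored data are often centred on a parametric model, whose parameter links covariate levels and drives predictions beyond the end of follow-up. We determine when this parameter can be learned. In particular, we i) characterize the neutral-to-the-right priors that recover a correct regression model from many covariate levels under all censoring distributions, and show that no subdistribution beta-Stacy process does so with three or more patients per level, whatever its weights; ii) construct the priors that do, and prove that they give root-rate posteriors and conservative credible sets; and iii) prove an inequality, valid for every hierarchical prior, that bounds what a censored sample teaches about the parameter by the influence of the parameter on the fitted survival curve. For beta-Stacy priors, a weight $o(n^{-1/2})$ on the centring model forces posterior contraction slower than $n^{-1/4}$. This rate is sharp.
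\end{abstract}

\section{Introduction}

A prognostic study with competing risks must usually predict where it has few data or none: for rare covariate profiles, and for times later than the end of follow-up. A classical Bayesian answer is to give each covariate level its own random distribution, to centre all of them on a parametric model $F_\theta$, and to place a hyperprior on $\theta$. The construction goes back to \citet{Antoniak1974} and \citet{Cifarelli1978}. It was used for censored data by \citet{Doss1994}, and with the beta-Stacy process of \citet{Walker1997} by \citet{Rigat2012}. \citet{Arfe2019} extended it to competing risks through the subdistribution beta-Stacy process. Two things are expected of it. If the parametric model is wrong, the data should override it. If it is right, the posterior should find the true $\theta$.

The first property is well understood when $\theta$ is fixed; see \citet{Kim2001,Kim2004} for the neutral-to-the-right priors of \citet{Doksum1974}. \citet{Bladt2025} allow the prior to be estimated from the data, which permits a parametric tail to be spliced on. \citet{DelSole2026} give a recent Bayesian nonparametric treatment of prediction with competing risks.

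Less is known about the second property. For one uncensored sample without ties, a mixture of Dirichlet processes gives $\theta$ exactly its parametric posterior \citep{Antoniak1974}, so both properties hold at no cost. Warnings come from \citet{Diaconis1986}, who found inconsistent estimates of a location parameter, and from \citet{Petrone1997}, who showed how strongly ties affect inference with partially exchangeable data. These are the closest earlier results known to us. They do not say which priors have the second property under censoring, or how far it is compatible with the first.

We answer both questions. Section \ref{sec:regr} concerns regression with many covariate levels. We show that a neutral-to-the-right prior recovers $\theta$ under all censoring distributions if and only if the moments of its jump measure solve a certain system of differential equations. The beta-Stacy family contains no solution. It is not evident that any prior does, since the equations could lead out of the cone of moment sequences. We prove that they do not, by recognizing their coefficients as the moments of an exponential functional of a subordinator. The outcome is a new conjugate prior, the \emph{corrected beta-Stacy process}, which has both properties.

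Sections \ref{sec:bound} and \ref{sec:sbs} concern one large sample. Here the two properties conflict, for every prior. Populations with different hazards can produce the same uncensored observations, so the level of the hazard must be learned from the censored ones. A censored observation informs on $\theta$ only in so far as $\theta$ affects the fitted survival curve. We turn this remark into a finite-sample inequality and show that its rates are attained. The analysis also singles out the weights used by \citet{Rigat2012} and \citet{Arfe2019}.

We work in continuous time, which is the limit of the discrete-time model of \citet{Arfe2019} as the grid is refined (Remark \ref{rem:limit}).

\section{Centred priors for subdistribution functions}\label{sec:def}

A patient has an event at time $T$, of type $d\in\{1,\ldots,k\}$, and an independent censoring time in $[0,\tau]$. A censoring distribution is \emph{admissible} if it has an atom at $\tau$. When it depends on covariates, we require this atom to be bounded away from zero. True distributions always have hazard rates, so the observed event times $t_j$ are distinct and smaller than $\tau$.

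For a sample $x$, let $d_j$ be the type of the event at $t_j$, $N(t)$ the number of events by time $t$, $Y(t)$ the number at risk at $t$, and $Y_j=Y(t_j)$. We write $x+u$ for the sample $x$ with one more patient, censored at $u$.

\begin{definition}\label{def:ntr}
Let $\mu_t$ be finite measures on $[0,1]$, not concentrated at $0$, with locally integrable masses $\lambda(t)$, and let $p(d\mid t)$ be probabilities. Let $(s_i,z_i)$ be a Poisson process with intensity $(1-z)^{-1}\mu_t(dz)\,dt$ on $\{z<1\}$, and put
$$S(t)=\exp\Big\{-\int_0^t\mu_s(\{1\})\,ds\Big\}\prod_{s_i\le t}z_i .$$
Assign the jump of $S$ at $s_i$ wholly to cause $d$ with probability $p(d\mid s_i)$, independently, and divide the continuous part in the proportions $p$. The resulting random subdistribution function $F$ is \emph{neutral to the right}, with centring hazards $\lambda(t)p(d\mid t)$. We set
$$\kappa_y(t)=\int z^{y-1}\mu_t(dz),\qquad \psi_y=\kappa_1+\cdots+\kappa_y,\qquad \psi_0=0 .$$
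Thus $\kappa_1=\lambda$.
\end{definition}

The following formulas are standard; see \citet{James2006} and \citet{Dempsey2017} for one cause.

\begin{lemma}\label{lem:marg}
The marginal likelihood of $x$ and the predictive survival function are
\begin{align}
m(x)&=\exp\Big\{-\int_0^\tau\psi_{Y(t)}(t)\,dt\Big\}\prod_j p(d_j\mid t_j)\,\kappa_{Y_j}(t_j),\label{eq:marg}\\
S(u\mid x)&=\exp\Big\{-\int_0^u\kappa_{Y(t)+1}(t)\,dt\Big\}\prod_{t_j\le u}\frac{\kappa_{Y_j+1}(t_j)}{\kappa_{Y_j}(t_j)}.\label{eq:pred}
\end{align}
A new patient who has an event at $t_j$ has one of type $d_j$.
\end{lemma}
\begin{proof}
The patients at risk survive a point $(t,z)$ independently with probability $z$. Integrate out the Poisson process, which has independent increments. With $y$ patients at risk, some event occurs at rate $\int(1-z^y)(1-z)^{-1}\mu_t(dz)=\psi_y(t)$, the integrand being $y$ at $z=1$. A specified patient alone has an event at rate $\kappa_y(t)$. This gives (\ref{eq:marg}), and (\ref{eq:pred}) is $m(x+u)/m(x)$. The last claim holds because each jump has one cause.
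\end{proof}

\begin{definition}
The \emph{subdistribution beta-Stacy process} with precision $c(t)>0$ is the case $\mu_t(dz)=\lambda(t)c(t)z^{c(t)-1}dz$, for which
\begin{equation}\label{eq:sbs}
\kappa_y=\frac{c\lambda}{c+y-1}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:limit}
Consider the process $\mathrm{SBS}(\omega,F_0)$ of \citet{Arfe2019} on a grid of mesh $h$. Its urn at time $t$ holds $c=\omega S_0(t)$ balls, where $S_0$ is the survival function of $F_0$. Of these, $c\lambda p(d\mid t)h+o(h)$ have colour $d\geq 1$. In $y$ reinforced draws, the probability of no event is $1-\psi_yh+o(h)$. The probability that a specified draw alone gives an event, of type $d$, is $p(d\mid t)\kappa_yh+o(h)$, with $\kappa_y$ as in (\ref{eq:sbs}). The total cumulative hazard in the limit is the beta process of \citet{Hjort1990}. Constant weights $\omega$ give the Dirichlet process. The weights used for regression by \citet{Arfe2019} make $c\lambda$ constant.
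\end{remark}

The next lemma shows when the data override the centring model.

\begin{lemma}\label{lem:aj}
Suppose that $\kappa_{y+1}\le\gamma/y$ and $|1-\kappa_{y+1}/\kappa_y-1/y|\le\gamma/y^2$ on $[0,\tau]$ for all $y\ge1$. Then $E[F(t,d)\mid x]$ differs from the Aalen--Johansen estimator by at most $\gamma(1+\tau)/Y(\tau)$, for all $t\le\tau$ and all $d$. For (\ref{eq:sbs}) one can take $\gamma=\sup_t\max(c,c\lambda)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:marg}, the predictive distribution has hazard rate $\kappa_{Y+1}$ between event times, and a hazard atom $1-\kappa_{Y_j+1}/\kappa_{Y_j}$ of type $d_j$ at $t_j$. The Aalen--Johansen estimator has only the atoms $1/Y_j$. Couple patients drawn from the two distributions until they first differ. This happens by time $\tau$ with probability at most $\gamma\tau/Y(\tau)+\gamma\sum_jY_j^{-2}$. The $Y_j$ are distinct integers exceeding $Y(\tau)$, so the sum is at most $1/Y(\tau)$. For (\ref{eq:sbs}), note that $1-\kappa_{y+1}/\kappa_y=1/(c+y)$.
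\end{proof}

\section{Cumulative incidence regression with many covariate levels}\label{sec:regr}

Suppose that the patients form $L$ groups. The members of a group share a covariate $w$. The covariates are i.i.d., with full support in a compact metric space. Given the covariates and group sizes, the patients are independent, and their censoring distribution may depend on $w$. Under the prior, given $\theta$, the groups have independent neutral-to-the-right subdistribution functions with centring hazards $\lambda_\theta(t,w)p_\theta(d\mid t,w)$. We assume the following.

\begin{itemize}
\item[(A)] The parameter set $\Theta$ is a compact convex subset of a Euclidean space, with nonempty interior. The hyperprior has a positive, continuously differentiable density $\pi$. The functions $\lambda_\theta$ and $p_\theta$ are positive and together determine $\theta$. They and their first two derivatives in $\theta$ are continuous in $(\theta,t,w)$ for $t\le\tau$.
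\end{itemize}

The symbol $\nabla$ denotes the gradient in $\theta$. We use an elementary fact, in the spirit of \citet{Berk1966}. Suppose that the log marginal likelihood, divided by the number of independent units, converges in probability to a continuous function $K$, uniformly and up to terms free of $\theta$. Then the posterior mass of every closed set that contains no maximizer of $K$ tends to zero.

\subsection{Characterization of the consistent priors}

Define $u_1=1$ and
\begin{equation}\label{eq:u}
u_y=\prod_{i=2}^y\frac{i-1}{i-\kappa_i/\kappa_1},\qquad y\ge2 .
\end{equation}
Since $0<\kappa_i\le\kappa_1$, we have $1/y\le u_y\le1$.

\begin{theorem}\label{thm:char}
Assume (A), and let all groups have size $q$. Let $\kappa_1,\ldots,\kappa_q$ and their gradients be continuous in $(\theta,t,w)$. The following are equivalent.
\begin{enumerate}
\item[i)] For every interior point $\theta_0$ of $\Theta$ and every admissible censoring distribution, the posterior concentrates at $\theta_0$ as $L\to\infty$ when the centring model holds with parameter $\theta_0$.
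\item[ii)] For $y=1,\ldots,q$ and all $(\theta,t,w)$,
\begin{equation}\label{eq:char}
\nabla\log\kappa_y=u_y\,\nabla\log\lambda_\theta .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $g_y=y\lambda_\theta\nabla\log\kappa_y-\nabla\psi_y$. Then $g_1=0$ and
$$g_y-g_{y-1}=(y\lambda_\theta-\kappa_y)\nabla\log\kappa_y-(y-1)\lambda_\theta\nabla\log\kappa_{y-1}.$$
Hence ii) holds if and only if $g_1=\cdots=g_q=0$.

Write $\lambda_0,p_0$ for the true values. In one group, $N$ has intensity $Y\lambda_0$. By (\ref{eq:marg}) and the uniform law of large numbers, the average log marginal likelihood converges uniformly to
\begin{equation}\label{eq:K}
K(\theta)=E\int_0^\tau\big(Y\lambda_0\log\kappa_Y-\psi_Y\big)\,dt+E\int_0^\tau Y\lambda_0\sum_dp_0\log p_\theta\,dt ,
\end{equation}
where the integrands vanish when $Y=0$. The second term is maximal at $\theta_0$.

Assume i). Then $\nabla K(\theta_0)=0$. Let $S_0(t,w)$ be the true survival function, and $G(t,w)$ the probability of no censoring before $t$. Given $w$, the variable $Y(t)$ is binomial, so
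$$E\int_0^\tau\sum_{y=1}^q\binom qy(S_0G)^y(1-S_0G)^{q-y}\,g_y(\theta_0,t,w)\,dt=0 .$$
Take $G=\varepsilon+(1-\varepsilon)\beta\,1\{t\le s,\ w\in W\}$ for $0<t\le\tau$, where $\beta\in[0,1]$, $s<\tau$ and $W$ is a Borel set, and let $\varepsilon\to0$. As $s$ and $W$ are arbitrary, continuity gives
$$\sum_{y=1}^q\binom qy(\beta S_0)^y(1-\beta S_0)^{q-y}g_y=0$$
for all $t,w,\beta$. The Bernstein polynomials are linearly independent, so every $g_y$ vanishes at $\theta_0$. Continuity extends this to the boundary of $\Theta$.

Assume ii), and fix $(t,w)$. Along any segment in $\Theta$, the vector $\kappa=(\kappa_1,\ldots,\kappa_q)$ satisfies $d\kappa=v(\kappa)\,d\log\lambda$, where $v_y(\kappa)=u_y\kappa_y$. The field $v$ is smooth on $\{0<\kappa_i<2\kappa_1\}$. Thus $\kappa$ stays on one integral curve of $v$. The coordinate $\kappa_1=\lambda$ is strictly increasing along this curve, so $\kappa$ is a function of $\lambda$. Since $d\psi_y/d\lambda=yu_y$,
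\begin{equation}\label{eq:unimodal}
\frac{d}{d\lambda}\big(y\lambda_0\log\kappa_y-\psi_y\big)=\frac{yu_y}{\lambda}\,(\lambda_0-\lambda).
\end{equation}
For $Y\ge1$, the first integrand in (\ref{eq:K}) is therefore maximal exactly when $\lambda_\theta=\lambda_0$. By admissibility and (A), $\theta_0$ is the only maximizer of $K$.
\end{proof}

\begin{corollary}\label{cor:nosbs}
Suppose that $\lambda_\theta$ is not constant in $\theta$ and that $q\ge3$. Then property i) fails for every subdistribution beta-Stacy prior, whatever its smooth precision $c_\theta(t,w)$. If $c_\theta\lambda_\theta$ is free of $\theta$, it already fails for $q=2$.
\end{corollary}
\begin{proof}
Under (\ref{eq:sbs}), the $i$-th factor in (\ref{eq:u}) is $(c+i-1)/(c+i)$. Hence
\begin{equation}\label{eq:usbs}
u_y=\frac{c+1}{c+y},\qquad \nabla\log\kappa_y=\nabla\log\lambda+\frac{y-1}{c+y-1}\nabla\log c .
\end{equation}
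For $y\ge2$, Equation (\ref{eq:char}) becomes
$$\nabla\log c=-\frac{c+y-1}{c+y}\,\nabla\log\lambda .$$
At a point where $\nabla\lambda\ne0$, the cases $y=2$ and $y=3$ contradict each other. Each of them also contradicts $\nabla\log c=-\nabla\log\lambda$.
\end{proof}

\subsection{The corrected beta-Stacy process}

Theorem \ref{thm:char} leaves little freedom. If consistency is required for all group sizes, the jump measure at one value of the hazard determines it at all other values. We now show that every initial choice can be continued to all larger hazards.

\begin{theorem}\label{thm:exist}
Let $\mu^*$ be a measure on $[0,1]$ of finite mass $\lambda^*$, not concentrated at $0$. There is a unique family of measures $(\mu^\lambda)_{\lambda\ge\lambda^*}$ on $[0,1]$, with $\mu^{\lambda^*}=\mu^*$, whose moments $\kappa_y(\lambda)=\int z^{y-1}\mu^\lambda(dz)$ satisfy
\begin{equation}\label{eq:ode}
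\lambda\,\frac{d\kappa_y}{d\lambda}=u_y\kappa_y,\qquad y\ge1 .
\end{equation}
The measure $\mu^\lambda$ has mass $\lambda$, and its moments are smooth in $\lambda$.
\end{theorem}
\begin{proof}
We use the following result \citep{Carmona1997,Bertoin2005}. If $\xi$ is a nonzero subordinator with $E e^{-i\xi_t}=e^{-t\Phi(i)}$, then $I=\int_0^\infty e^{-\xi_t}dt$ has moments $EI^m=m!/\{\Phi(1)\cdots\Phi(m)\}$.

Let $(\kappa_y)$ be the moments of a measure $\mu$ on $[0,1]$. Let $\xi$ have unit drift, and jumps $-\log Z$ at unit rate, where $Z\sim\mu/\kappa_1$ and $Z=0$ means killing. Then $\Phi(i)=i+1-\kappa_{i+1}/\kappa_1$, and comparison with (\ref{eq:u}) gives
$$u_y=EI^{\,y-1}.$$
Moreover $I\le1$, because $\xi_t\ge t$. It follows that $(u_y\kappa_y)$ is the moment sequence of $\kappa_1$ times the law of $ZI$, with $Z$ and $I$ independent. For every $h>0$, the map
\begin{equation}\label{eq:euler}
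(\kappa_y)\longmapsto(\kappa_y+h\,u_y\kappa_y)
\end{equation}
therefore preserves the moment sequences of measures on $[0,1]$.

In the variable $s=\log(\lambda/\lambda^*)$, the map (\ref{eq:euler}) is an Euler step for (\ref{eq:ode}). For each $q$, the first $q$ equations form a closed system. For $s\le\bar s$, its Euler iterates stay in the compact set
$$\{\kappa:\ \kappa_y(\lambda^*)\le\kappa_y\le\kappa_1\le\lambda^*e^{\bar s},\ y\le q\},$$
on a neighbourhood of which the field is smooth. As $h\to0$ they converge to the unique solution, which is smooth. The corresponding measures have bounded masses on a compact interval, so the limit is the moment sequence of a unique measure. The equation for $y=1$ gives $\kappa_1=\lambda$.
\end{proof}

\begin{definition}\label{def:corr}
Choose $c>0$ and $0<\lambda^*\le\inf\lambda_\theta(t,w)$. Apply Theorem \ref{thm:exist} to $\mu^*(dz)=\lambda^*cz^{c-1}dz$. The \emph{corrected beta-Stacy process} is the prior of Definition \ref{def:ntr} with $\mu_t=\mu^{\lambda_\theta(t,w)}$ and $p=p_\theta$.
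\end{definition}

\begin{remark}
This prior is centred on the parametric model. Being neutral to the right, it is conjugate under right censoring. Lemma \ref{lem:marg} uses only the moments, so one solves the triangular system (\ref{eq:ode}) once, up to the largest group size plus one. For example, $\kappa_2$ is the positive root of $\kappa_2+\beta\kappa_2^2=\lambda$, with $\beta=(c+1)/(c^2\lambda^*)$. Exponential functionals have previously been used for a different purpose in this area, the study of random means \citep{Epifani2003}.
\end{remark}

\subsection{Posterior distribution}

\begin{theorem}\label{thm:bvm}
Assume (A) and use the corrected beta-Stacy process.
\begin{enumerate}
\item[i)] There is a constant $C$ with the following property, whether or not the centring model is correct. In each group, the posterior mean of $F(t,d)$ is within $C/Y(\tau)$ of that group's Aalen--Johansen estimator, for all $t\le\tau$ and all $d$.
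\item[ii)] Let the covariates and group sizes be i.i.d.\ pairs, the sizes having a finite second moment. Suppose that the centring model holds at an interior point $\theta_0$, that censoring is admissible, and that the Fisher information of one patient is nonsingular. Then there are estimators $\hat\theta_L$ and matrices $V\le A$, with $A$ positive definite, such that
$$\sqrt L(\hat\theta_L-\theta_0)\Rightarrow \mathcal N(0,A^{-1}VA^{-1}),$$
and the total variation distance between the posterior and $\mathcal N(\hat\theta_L,A^{-1}/L)$ tends to zero in probability. The corresponding credible ellipsoids have at least their nominal coverage asymptotically.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=\log(\lambda/\lambda^*)$, which is bounded, and $\bar\kappa_y=\kappa_y/\kappa_1$. Since $d\log\bar\kappa_y/ds=u_y-1\le0$, we have $\bar\kappa_y\le c/(c+y-1)$. The product (\ref{eq:u}) increases in each $\bar\kappa_i$, so (\ref{eq:usbs}) gives $u_y\le(c+1)/(c+y)$. Hence
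$$0\le u_y-u_{y+1}\le\frac{u_y}{y+1}\le\frac{c+1}{y^2},\qquad
\frac{\kappa_{y+1}}{\kappa_y}=\Big(1-\frac1{c+y}\Big)\exp\Big\{-\int_0^s(u_y-u_{y+1})\,ds'\Big\}.$$
Lemma \ref{lem:aj} thus applies with one $\gamma$ for all $\theta$. Averaging over the posterior of $\theta$ proves i).

For ii), let $\ell(\theta)$ be the log marginal likelihood of one group. By (\ref{eq:ode}) and $d\psi_y/d\lambda=yu_y$,
\begin{equation}\label{eq:score}
\nabla\ell(\theta)=\int_0^\tau u_Y\,\nabla\log\lambda_\theta\,(dN-Y\lambda_\theta\,dt)+\sum_j\nabla\log p_\theta(d_j\mid t_j).
\end{equation}
Also
$$\Big|\frac{d\log u_y}{ds}\Big|=\sum_{i=2}^y\frac{\bar\kappa_i(1-u_i)}{i-\bar\kappa_i}\le\sum_{i\ge2}\frac{c}{(c+i-1)(i-1)}<\infty .$$
So $\nabla\ell$ and $\nabla^2\ell$ are bounded by a constant times the group size. The average $\bar\ell_L(\theta)$ of $\ell(\theta)-\ell(\theta_0)$ over groups, and its Hessian, therefore converge uniformly to their expectations. By (\ref{eq:unimodal}), the limit of $\bar\ell_L$ is maximal only at $\theta_0$.

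At $\theta_0$, the two terms of (\ref{eq:score}) are terminal values of martingales. They are orthogonal because $\sum_d\nabla p_\theta=0$. Put $J=E\int Y\lambda\sum_dp(\nabla\log p)^{\otimes2}dt$. Minus the expected Hessian and the variance of the score are
$$A=E\int u_YY\lambda(\nabla\log\lambda)^{\otimes2}dt+J,\qquad V=E\int u_Y^2\,Y\lambda(\nabla\log\lambda)^{\otimes2}dt+J .$$
From $u_y\le1$ we get $V\le A$. From $yu_y\ge1$, the matrix $A$ dominates the information of one patient.

A maximizer $\hat\theta_L$ of $\bar\ell_L$ is consistent, and Taylor's formula gives its limit distribution. For some $\delta>0$, with probability tending to one, $\bar\ell_L(\theta)-\bar\ell_L(\hat\theta_L)\le-\delta|\theta-\hat\theta_L|^2$ on $\Theta$. Moreover $L\{\bar\ell_L(\hat\theta_L+z/\sqrt L)-\bar\ell_L(\hat\theta_L)\}\to-z'Az/2$, locally uniformly in probability. Dominated convergence gives the normal approximation. Finally, $L(\hat\theta_L-\theta_0)'A(\hat\theta_L-\theta_0)$ converges to a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $A^{-1}V$, which are at most one.
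\end{proof}

The last step is the usual normal approximation under misspecification \citep{Kleijn2012}. What the new prior supplies is (\ref{eq:score}): its marginal score is an exactly unbiased estimating function, for every group size.

\section{Censoring and a bound for every hierarchical prior}\label{sec:bound}

In Theorem \ref{thm:bvm} we have $yu_y\le c+1$, so even a very large group contributes only bounded information on the level of the hazard. We now show that a limitation of this kind is unavoidable.

Consider one sample and an arbitrary joint prior for $(\theta,F)$, with $\theta$ in any standard Borel space. Fix a version of the posterior given the uncensored observations. Each censored observation then enters through a likelihood factor $S(u)$. Let $\Pi_x$ be the posterior of $\theta$. Let $S_\theta(u\mid x)=E[S(u)\mid\theta,x]$, which we assume positive, and let $S(u\mid x)$ be its mean under $\Pi_x$. Then
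\begin{equation}\label{eq:bayes}
\Pi_{x+u}(d\theta)=\frac{S_\theta(u\mid x)}{S(u\mid x)}\,\Pi_x(d\theta).
\end{equation}
This is the only property of the prior that we use.

\begin{definition}
Put $\ell_{\theta\theta'}(v\mid x)=\log\{S_\theta(v\mid x)/S_{\theta'}(v\mid x)\}$. The \emph{influence} of the parameter and its \emph{one-step change} are
$$B(x)=\sup|\ell_{\theta\theta'}(v\mid x)|,\qquad B'(x)=\sup|\ell_{\theta\theta'}(v\mid x+u)-\ell_{\theta\theta'}(v\mid x)| .$$
The suprema run over $\theta,\theta'$ and $u,v\le\tau$. They may be replaced by measurable majorants.
\end{definition}

Fix hazards $\lambda(t)p(d\mid t)$, with $\Lambda(t)=\int_0^t\lambda$ finite. For $1\le\rho\le2$, let $P_\rho$ be the law of an observation with event hazards $\rho\lambda p$, censoring hazard $(3-\rho)\lambda$ before $\tau$, and censoring at $\tau$ otherwise. Let $r(\theta)\in[0,1]$ be a quantity of interest, $r_\rho\in[0,1]$ its true value under $P_\rho$, and $\Delta=|r_2-r_1|$. Define
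$$R_n=\sup E\!\int(r-r_\rho)^2d\Pi_x,\qquad b_n=\sup\{E(B\wedge1)^4\}^{1/4},\qquad b_n'=n\sup E(B'\wedge1).$$
Here the suprema run over $\rho\in[1,2]$ and over i.i.d.\ samples from $P_\rho$ of sizes $n$ to $6n$. The prior may depend on $n$.

\begin{theorem}\label{thm:bound}
There is a universal constant $C$ such that, for every hierarchical prior and every $n$,
$$R_n+Ce^{-n/C}\ \ge\ \frac{\Delta^2}{C\big(1+\min\{\,n^2b_n^2,\ n(b_n+b_n')+n^2b_n^4\,\}\big)} .$$
\end{theorem}
\begin{proof}
\emph{Step 1: a path along which only censored patients are added.} For $g\in[1,2]$, draw a Poisson number of observations, with mean $2ng$, from $P_{2/g}$. Write $E_g$ and $\Pr_g$ for expectation and probability, and put $H=e^{-3\Lambda}$. The sample is a Poisson process, whose intensity $\nu_g$ has three parts:
$$4n\lambda pH\,dt\ \text{ (events)},\qquad 2n(3g-2)\lambda H\,dt\ \text{ (censored before $\tau$)},\qquad 2ngH(\tau)\ \text{ (censored at $\tau$)}.$$
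The first part is free of $g$. Thus $d\nu_g/dg=2nQ$, where $Q=3\lambda H\,dt+H(\tau)\delta_\tau$ is a probability distribution of censored observations. Note that $2nQ\le3\nu_g$. By superposition of Poisson processes, for bounded $f$,
\begin{equation}\label{eq:russo}
\frac{d}{dg}E_gf(x)=2n\,E_g\int\{f(x+u)-f(x)\}\,Q(du).
\end{equation}
The sample size lies outside $[n,6n-1]$ with probability at most $\varepsilon_n=Ce^{-n/C}$. Put $\bar R=R_n+\varepsilon_n$ and $\mathcal L_g(x)=\int(r-r_{2/g})^2d\Pi_x$. Since $Q\le6P_{2/g}$,
\begin{equation}\label{eq:risk}
E_g\mathcal L_g(x)\le\bar R,\qquad E_g\int\mathcal L_g(x+u)\,Q(du)\le6\bar R .
\end{equation}

\emph{Step 2: the movement of the posterior mean.} Let $\hat r(x)=\int r\,d\Pi_x$, and put
$$Z_u(\theta)=\frac{S_\theta(u\mid x)}{S(u\mid x)}-1,\qquad D(\theta)=\int Z_u(\theta)\,Q(du),\qquad \sigma^2(x)=\int D^2\,d\Pi_x .$$
Both $Z_u$ and $D$ have mean zero under $\Pi_x$. By (\ref{eq:bayes}),
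$$\int\{\hat r(x+u)-\hat r(x)\}\,Q(du)=\int(r-r_{2/g})D\,d\Pi_x .$$
Let $\mathcal G$ be a measurable set of samples. On $\mathcal G$ we use this identity. Off $\mathcal G$ we use $|\hat r(x+u)-\hat r(x)|\le\mathcal L_g(x+u)^{1/2}+\mathcal L_g(x)^{1/2}$. Then (\ref{eq:russo}), (\ref{eq:risk}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:speed}
\Big|\frac d{dg}E_g\hat r\Big|\le2n\bar R^{1/2}\Big\{(E_g[\sigma^2;\mathcal G])^{1/2}+4\,{\Pr}_g(\mathcal G^c)^{1/2}\Big\}.
\end{equation}
At $g=1$ and $g=2$, the mean $E_g\hat r$ is within $\bar R^{1/2}$ of $r_{2/g}$. Integrating,
\begin{equation}\label{eq:master}
\Delta^2\le C\bar R\Big\{1+n^2\int_1^2E_g[\sigma^2;\mathcal G]\,dg+n^2\sup_g{\Pr}_g(\mathcal G^c)\Big\}.
\end{equation}
Take $\mathcal G=\{B\le1/4\}$. On this set $|Z_u|\le e^B-1\le2B$, so $\sigma^2\le4B^2$. Both $E_g[\sigma^2;\mathcal G]$ and $\Pr_g(\mathcal G^c)$ are then at most $C(b_n^2+\varepsilon_n)$. This proves the bound with $n^2b_n^2$.

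\emph{Step 3: the variance $\sigma^2$ cannot stay large.} Now take $\mathcal G=\{B\le1/4,\ B'\le1/4\}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
{\Pr}_g(\mathcal G^c)\le C(b_n^4+b_n'/n+\varepsilon_n).
\end{equation}
Fix $\theta_*$ and let $W_v(x)=\log\{S(v\mid x)/S_{\theta_*}(v\mid x)\}$. Let $W(x)$ be the $Q$-average over $v$ of $W_v(x)$ truncated to $[-1,1]$. Then $|W|\le B\wedge1$. For $x\in\mathcal G$, the truncation is inactive at both $x$ and $x+u$. By (\ref{eq:bayes}),
$$e^{W_v(x+u)}=\int e^{\ell_{\theta\theta_*}(v\mid x+u)}(1+Z_u)\,d\Pi_x\ \ge\ e^{W_v(x)-B'(x)}\,(1+K_{uv}),$$
where $K_{uv}=\int Z_uZ_v\,d\Pi_x$. On $\mathcal G$ we have $|K_{uv}|\le4B^2\le1/4$, so $\log(1+K_{uv})\ge K_{uv}-16B^4$. The average of $K_{uv}$ under $Q\otimes Q$ is $\sigma^2(x)$. Hence
$$\int\{W(x+u)-W(x)\}\,Q(du)\ \ge\ \sigma^2-16B^4-B'\qquad\text{on }\mathcal G .$$
Off $\mathcal G$ the left side is at least $-2$. Apply (\ref{eq:russo}) to $W$, integrate over $g$, and use $|E_gW|\le b_n+\varepsilon_n$ and (\ref{eq:bad}). We obtain
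$$\int_1^2E_g[\sigma^2;\mathcal G]\,dg\le C\Big(\frac{b_n+b_n'}{n}+b_n^4+\varepsilon_n\Big).$$
Inserting this and (\ref{eq:bad}) in (\ref{eq:master}) completes the proof.
\end{proof}

\begin{remark}
Let $\Delta>0$. If $b_n=O(1/n)$, then $R_n$ does not tend to zero. If $b_n=o(n^{-1/2})$, so that the choice of $\theta$ is negligible against the sampling error of the fitted curve, then $nR_n\to\infty$. Without censoring, Antoniak's mixtures combine an influence of order $1/n$ with the parametric posterior, so censoring is essential here. Step 2 rests on the familiar representation of posterior sensitivities as covariances \citep{Gustafson1996}.
\end{remark}

\begin{corollary}\label{cor:quarter}
Let $F$ given $\theta$ be subdistribution beta-Stacy, with an arbitrary precision $c_\theta(t)\le\bar c(t)$ and an arbitrary hyperprior. Suppose that $\lambda_\theta\le\bar\lambda$ for all $\theta$, and that $\lambda\le\bar\lambda$. Define the weight of the centring model as
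$$w_n=\int_0^\tau\frac{\bar c(t)}{\bar c(t)+n}\,\bar\lambda(t)\,dt .$$
Then, with $C$ depending only on $\Lambda(\tau)$,
$$R_n+Ce^{-n/C}\ \ge\ \frac{\Delta^2}{C(1+nw_n+n^2w_n^4)} .$$
In particular, if $\Delta>0$ and $w_n=o(n^{-1/2})$, then $n^{1/4}R_n^{1/2}\to\infty$.
\end{corollary}
\begin{proof}
We may assume that $n$ is large. Except with probability $Ce^{-n/C}$, we have $Y(\tau)\ge ne^{-3\Lambda(\tau)}/2\ge2$. By (\ref{eq:pred}), the logarithm of the ratio of $S_\theta(u\mid x)$ to the Kaplan--Meier estimator is
$$-\int_0^u\frac{c_\theta\lambda_\theta}{c_\theta+Y}\,dt+\sum_{t_j\le u}\int_0^{c_\theta(t_j)}\frac{dz}{(z+Y_j)(z+Y_j-1)} .$$
The inner integral is at most $2c_\theta/\{Y_j(c_\theta+Y_j)\}$. Increasing $Y$ by one changes each integrand by a fraction at most $2/Y$. Hence $B$ and $nB'$ are at most $C(w_n+\Sigma/n)$, where $\Sigma=\sum_j\bar c(t_j)/\{\bar c(t_j)+n\}$.

The variable $\Sigma$ is a sum, over patients, of independent terms in $[0,1]$. Its mean is at most $12nw_n$, so $E\Sigma^4\le C(1+nw_n)^4$. Therefore $b_n+b_n'\le C(w_n+1/n)$, and Theorem \ref{thm:bound} applies.
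\end{proof}

\begin{remark}[Extrapolation]\label{rem:extra}
Take $\lambda_\theta=\theta\lambda$. Choose $\tau<\tau_1<\tau_2$ with $\Lambda(\tau_2)-\Lambda(\tau)=2\{\Lambda(\tau_1)-\Lambda(\tau)\}>0$. Let $r(\theta)=\exp[-\theta\{\Lambda(\tau_1)-\Lambda(\tau)\}]$ and $r_\rho=r(\rho)$. The Bayes estimates of $S(\tau_1)/S(\tau)$ and $S(\tau_2)/S(\tau)$ are the posterior means of $r$ and $r^2$. Since
$$(r-r_\rho)^2=(r^2-r_\rho^2)-2r_\rho(r-r_\rho),$$
one of these estimates has maximal absolute bias at least $R_n/3$. Thus, when $w_n=o(n^{-1/2})$, even the point extrapolations from a correct model have a bias of larger order than $n^{-1/2}$.
\end{remark}

\begin{remark}[The first bound is attained]
Let $F$ be beta-Stacy with unit precision and unit hazard. Let $\theta=-\log S(\tau)+\xi/m$, where $\xi$ is an independent standard Laplace variable and $m\le\sqrt n$ is a positive integer. Take $r=\min(1,e^{-\theta})$ and $r_\rho=e^{-\rho\Lambda(\tau)}$.

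Given $x$, the variables $S(u)$ and $S(\tau)/S(u)$ are independent. Conditioning on $\theta$ therefore multiplies the law of $-\log S(u)$ by a function with an $m$-Lipschitz logarithm. By likelihood ratio ordering, $S_\theta(u\mid x)$ lies between the two numbers $E[S(u)^{1\pm m}\mid x]/E[S(u)^{\pm m}\mid x]$. These are given by (\ref{eq:pred}) with $Y\pm m$ in place of $Y$, so $b_n\le Cm/n$.

On the other hand, $|r-S(\tau)|\le|\xi|/m$. Outside an event of exponentially small probability, the posterior variance $S(\tau\mid x)\{S(\tau\mid x+\tau)-S(\tau\mid x)\}$ of $S(\tau)$ is $O(1/n)$, and its posterior mean is within $O(1/n)$ of the Kaplan--Meier estimator. Hence $R_n\le C/m^2$.
\end{remark}

\section{The subdistribution beta-Stacy process in one large sample}\label{sec:sbs}

We now show that Corollary \ref{cor:quarter} is sharp, and identify the weights that attain it. Write the precision as
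$$c_\theta(t)=M\,a_\theta(t)/\lambda_\theta(t),\qquad 1\le M=M_n=o(n).$$
We assume (A), without covariates, and that $a_\theta$ and $\lambda_\theta$ are positive and three times continuously differentiable in $(\theta,t)$. The $n$ patients are i.i.d., with admissible censoring and positive continuous hazards $\lambda_0p_0$, not necessarily in the model. Let $H_0(t)$ be the probability of being at risk at $t$. The event $\mathcal E=\{Y(\tau)\ge nH_0(\tau)/2\}$ fails with exponentially small probability. Up to terms free of $\theta$, the log marginal likelihood is $\sum_j\log\{a_\theta(t_j)p_\theta(d_j\mid t_j)\}+U(\theta)$, where
\begin{equation}\label{eq:U}
U(\theta)=-\sum_j\log\Big(1+\frac{c_\theta(t_j)}{Y_j-1}\Big)-M\int_0^\tau a_\theta\sum_{i=0}^{Y-1}\frac1{c_\theta+i}\,dt .
\end{equation}

\begin{theorem}\label{thm:weights}
The posterior concentrates on the maximizers of
$$K(\theta)=\int_0^\tau H_0\lambda_0\sum_dp_0\log(a_\theta p_\theta)\,dt .$$
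If it is consistent at every interior point of $\Theta$ under every admissible censoring distribution, then $a_\theta$ does not depend on $\theta$.
\end{theorem}
\begin{proof}
On $\mathcal E$ we have $\sup|U|\le CM\{1+\log(1+n/M)\}=o(n)$. The first claim follows from the uniform law of large numbers. Consistency at an interior point $\theta_0$ requires $\nabla K(\theta_0)=\int H_0\lambda_0\nabla\log a_{\theta_0}\,dt=0$. Apply this with censoring at $\tau$ only, and then with censoring at $s$ or $\tau$ with equal probabilities. It follows that $\int_0^sS_0\lambda_0\nabla\log a_{\theta_0}\,dt=0$ for every $s$, so $\nabla a_{\theta_0}=0$.
\end{proof}

\begin{remark}
For a mixture of Dirichlet processes, $a_\theta p_\theta$ is the parametric density. The posterior then fits $\theta$ as if the censored patients had been discarded. The weights of \citet{Arfe2019} have $a_\theta\equiv1$ and avoid this. With them, however, $K$ depends on $\theta$ only through the cause probabilities. If these identify $\theta$ and $p_0=p_{\theta_*}$, the posterior concentrates at $\theta_*$ whatever the true total hazard may be.
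\end{remark}

\begin{theorem}\label{thm:sharp}
Suppose that $a_\theta=a$ and $p_\theta$ are free of $\theta$, and that $\int_0^\tau(\lambda_\theta-\lambda_{\theta'})^2dt\ge\delta|\theta-\theta'|^2$ for some $\delta>0$.
\begin{enumerate}
\item[i)] The posterior mean of $F$ is within $O_P(M/n)$ of the Aalen--Johansen estimator, uniformly on $[0,\tau]$.
\item[ii)] If $M$ is fixed, $\Pi_x$ converges in total variation, in probability, to the nondegenerate distribution with density proportional to
$$\pi(\theta)\exp\int_0^\tau\Big\{Ma\,\frac{\Gamma'(c_\theta)}{\Gamma(c_\theta)}-c_\theta\lambda_0\Big\}dt .$$
\item[iii)] If $\lambda_0=\lambda_{\theta_0}$ and $M\le n^{2/3}$, then for every twice continuously differentiable $r$,
$$E\int|\theta-\theta_0|^2d\Pi_x\le\frac CM,\qquad E\Big|\int r\,d\Pi_x-r(\theta_0)\Big|\le C\Big(\frac1M+\frac Mn\Big).$$
The constants are uniform over $\theta_0$ in compact subsets of the interior of $\Theta$, and over censoring distributions whose atom at $\tau$ is bounded below.
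\end{enumerate}
\end{theorem}
\begin{proof}
Claim i) follows from Lemma \ref{lem:aj}. For the others we work on $\mathcal E$. Let $\hat\Lambda=\int dN/Y$ and $\Lambda_0=\int\lambda_0$. Doob's inequality gives
\begin{equation}\label{eq:na}
E\big[\sup_{t\le\tau}|\hat\Lambda-\Lambda_0|^2;\mathcal E\big]\le C/n .
\end{equation}
If $M$ is fixed, the first sum in (\ref{eq:U}) is $\int c_\theta\,d\hat\Lambda+O(1/n)$. The inner sum is $\log Y-\Gamma'(c_\theta)/\Gamma(c_\theta)+O(1/n)$. Integration by parts and (\ref{eq:na}) give uniform convergence of $U$, up to terms free of $\theta$. This proves ii).

For iii), differentiate (\ref{eq:U}):
$$\nabla U=-\sum_j\frac{\nabla c_\theta(t_j)}{c_\theta(t_j)+Y_j-1}+\int_0^\tau c_\theta\lambda_\theta\nabla c_\theta\sum_{i=0}^{Y-1}\frac{1}{(c_\theta+i)^2}\,dt .$$
The inner sum is $1/c_\theta+O(1/n+1/M^2)$. Hence $\nabla U=\int\nabla c_\theta\,(\lambda_\theta\,dt-d\hat\Lambda)+O(1+M^2/n)$. Define
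$$\mathcal I(\theta)=\int_0^\tau a\Big(\frac{\lambda_0}{\lambda_\theta}-1-\log\frac{\lambda_0}{\lambda_\theta}\Big)dt ,$$
so that $-M\nabla\mathcal I=\int\nabla c_\theta(\lambda_\theta-\lambda_0)\,dt$. Integration by parts and (\ref{eq:na}) show that $\Xi=\sup_\theta|\nabla U+M\nabla\mathcal I|$ satisfies
\begin{equation}\label{eq:xi}
E[\Xi^2;\mathcal E]\le C(1+M^2/n)^2\le CM .
\end{equation}
The function $\mathcal I$ lies between two positive multiples of $|\theta-\theta_0|^2$. Put $z=\sqrt M(\theta-\theta_0)$ and $s=\Xi/\sqrt M$. On its support, a suitably scaled posterior density of $z$ lies between $C^{-1}e^{-C|z|^2-s|z|}$ and $Ce^{-|z|^2/C+s|z|}$. Since $\Theta$ is convex, its integral over $|z|\le1$ is at least a constant times $e^{-s}$. For $|z|>C'(1+s)$ with $C'$ large, the normalized density is therefore at most a constant times $e^{-|z|^2/(2C)}$. The posterior second moment of $z$ is thus $O((1+s)^2)$, and (\ref{eq:xi}) gives the first bound.

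Let $\chi$ be a smooth function, supported in the interior of $\Theta$ and equal to one near $\theta_0$. The identity $\int\nabla(\chi\pi e^U)\,d\theta=0$ gives $|\int\chi\nabla\mathcal I\,d\Pi_x|\le C(1+\Xi)/M$. Moreover
$$\chi\nabla\mathcal I=\nabla^2\mathcal I(\theta_0)(\theta-\theta_0)+O(|\theta-\theta_0|^2),$$
and this Hessian is nonsingular. With (\ref{eq:xi}) and the first bound, we get $E|\int(\theta-\theta_0)\,d\Pi_x|\le C(1/M+M/n)$. A Taylor expansion of $r$ finishes the proof.
\end{proof}

\begin{remark}
Here $w_n$ has order $M/n$. For models that contain the hazards $\rho\lambda$, $1\le\rho\le2$, in their interior, the posterior risk has exact order $1/M$ throughout $1\le M\le n^{2/3}$. The extrapolation bias of Remark \ref{rem:extra} has exact order $1/M$ for $M\le\sqrt n$. The choice $M\asymp\sqrt n$ gives root-$n$ point estimates both within follow-up, for any true hazard, and beyond it, when the model is correct. The theorem also covers cause probabilities with a separate, a priori independent parameter, because (\ref{eq:marg}) then factorizes.
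\end{remark}

\section{Concluding remarks}

Parametric centring meets two different obstacles under censoring. With many covariate levels, the obstacle is the form of the beta-Stacy jumps. No choice of weights removes it, but the correction (\ref{eq:ode}) does, and it is the only one within the smooth neutral-to-the-right families. With one large sample, the obstacle comes from Bayes' formula for a censored observation, and so affects every prior.

Several points remain open. The positive results assume a compact parameter set and smooth hazards bounded away from zero, so Weibull hazards need a separate argument near the origin. Apart from Remark \ref{rem:limit}, we have not treated coarse time grids, on which ties are frequent. We do not know whether the term $n^2w_n^4$ in Corollary \ref{cor:quarter} is needed; it matters only when $w_n$ exceeds $n^{-1/3}$. Finally, the corrected process is specified through its moments. These suffice for the posterior of $\theta$ and for prediction, but an explicit jump measure would simplify the simulation of whole curves.

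\begin{thebibliography}{99}

\bibitem[Antoniak(1974)]{Antoniak1974}
Antoniak, C.~E. (1974) Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \textit{Ann. Statist.}, \textbf{2}, 1152--1174.

\bibitem[Arf\`e et~al.(2019)]{Arfe2019}
Arf\`e, A., Peluso, S. and Muliere, P. (2019) Reinforced urns and the subdistribution beta-Stacy process prior for competing risks analysis. \textit{Scand. J. Statist.}, \textbf{46}, 706--734. arXiv:1811.12304.

\bibitem[Berk(1966)]{Berk1966}
Berk, R.~H. (1966) Limiting behavior of posterior distributions when the model is incorrect. \textit{Ann. Math. Statist.}, \textbf{37}, 51--58.

\bibitem[Bertoin and Yor(2005)]{Bertoin2005}
Bertoin, J. and Yor, M. (2005) Exponential functionals of L\'evy processes. \textit{Probab. Surveys}, \textbf{2}, 191--212.

\bibitem[Bladt and Gonz\'alez~C\'azares(2025)]{Bladt2025}
Bladt, M. and Gonz\'alez C\'azares, J. (2025) Bayesian non-parametric survival estimation: stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.

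\bibitem[Carmona et~al.(1997)]{Carmona1997}
Carmona, P., Petit, F. and Yor, M. (1997) On the distribution and asymptotic results for exponential functionals of L\'evy processes. In \textit{Exponential Functionals and Principal Values Related to Brownian Motion}. Madrid: Bibl. Rev. Mat. Iberoamericana.

\bibitem[Cifarelli and Regazzini(1978)]{Cifarelli1978}
Cifarelli, D.~M. and Regazzini, E. (1978) Problemi statistici non parametrici in condizioni di scambiabilit\`a parziale: impiego di medie associative. Tech. rep., Universit\`a di Torino.

\bibitem[Del~Sole et~al.(2026)]{DelSole2026}
Del Sole, C., Lijoi, A. and Pr\"unster, I. (2026) Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

\bibitem[Dempsey and McCullagh(2017)]{Dempsey2017}
Dempsey, W. and McCullagh, P. (2017) Exchangeable Markov survival processes and weak continuity of predictive distributions. \textit{Electron. J. Statist.}, \textbf{11}, 5406--5451.

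\bibitem[Diaconis and Freedman(1986)]{Diaconis1986}
Diaconis, P. and Freedman, D. (1986) On the consistency of Bayes estimates. \textit{Ann. Statist.}, \textbf{14}, 1--26.

\bibitem[Doksum(1974)]{Doksum1974}
Doksum, K. (1974) Tailfree and neutral random probabilities and their posterior distributions. \textit{Ann. Probab.}, \textbf{2}, 183--201.

\bibitem[Doss(1994)]{Doss1994}
Doss, H. (1994) Bayesian nonparametric estimation for incomplete data via successive substitution sampling. \textit{Ann. Statist.}, \textbf{22}, 1763--1786.

\bibitem[Epifani et~al.(2003)]{Epifani2003}
Epifani, I., Lijoi, A. and Pr\"unster, I. (2003) Exponential functionals and means of neutral-to-the-right priors. \textit{Biometrika}, \textbf{90}, 791--808.

\bibitem[Gustafson(1996)]{Gustafson1996}
Gustafson, P. (1996) Local sensitivity of posterior expectations. \textit{Ann. Statist.}, \textbf{24}, 174--195.

\bibitem[Hjort(1990)]{Hjort1990}
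Hjort, N.~L. (1990) Nonparametric Bayes estimators based on beta processes in models for life history data. \textit{Ann. Statist.}, \textbf{18}, 1259--1294.

\bibitem[James(2006)]{James2006}
James, L.~F. (2006) Poisson calculus for spatial neutral to the right processes. \textit{Ann. Statist.}, \textbf{34}, 416--440.

\bibitem[Kim and Lee(2001)]{Kim2001}
Kim, Y. and Lee, J. (2001) On posterior consistency of survival models. \textit{Ann. Statist.}, \textbf{29}, 666--686.

\bibitem[Kim and Lee(2004)]{Kim2004}
Kim, Y. and Lee, J. (2004) A Bernstein--von Mises theorem in the nonparametric right-censoring model. \textit{Ann. Statist.}, \textbf{32}, 1492--1512.

\bibitem[Kleijn and van~der Vaart(2012)]{Kleijn2012}
Kleijn, B.~J.~K. and van der Vaart, A.~W. (2012) The Bernstein--von Mises theorem under misspecification. \textit{Electron. J. Statist.}, \textbf{6}, 354--381.

\bibitem[Petrone and Raftery(1997)]{Petrone1997}
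Petrone, S. and Raftery, A.~E. (1997) A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. \textit{Statist. Probab. Lett.}, \textbf{36}, 69--83.

\bibitem[Rigat and Muliere(2012)]{Rigat2012}
Rigat, F. and Muliere, P. (2012) Nonparametric survival regression using the beta-Stacy process. \textit{J. Statist. Plann. Inference}, \textbf{142}, 2688--2700.

\bibitem[Walker and Muliere(1997)]{Walker1997}
Walker, S. and Muliere, P. (1997) Beta-Stacy processes and a generalization of the P\'olya-urn scheme. \textit{Ann. Statist.}, \textbf{25}, 1762--1780.

\end{thebibliography}
\end{document}
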